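\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Exact Link Fault Threshold for Formation Tracking with Prescribed Accuracy on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the dynamic link faults of a directed leader--follower network may be before tracking with prescribed accuracy becomes impossible. The agents are disturbed double integrators with unconstrained inputs, and each measures only one aggregated relative position. Every link has an unknown positive weight, which may drift slowly. It also carries a linear dynamic fault of relative size at most $\delta$, with exponentially fading memory and bounded rate of variation. A geometric number $\delta^*$ is attached to each rooted graph. For $\delta<\delta^*$, a distributed linear protocol, designed from the graph and from bounds on the uncertainties, gives an exponential transient and any prescribed steady-state accuracy under sufficiently small measurement noise. For $\delta>\delta^*$, there are weights and faults for which no causal controller does so, even a centralized nonlinear one that knows them. The least threshold among graphs with $N$ followers is exactly $\sin(\pi/2N)$. The graphs with threshold $1$ are characterized, and all others have threshold at most $1/\sqrt2$. For two-way links whose directions are weighted and corrupted independently, the thresholds of a family of graphs stay away from zero if and only if its cycles have bounded length.
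\end{abstract}

\begin{IEEEkeywords}
Multiagent systems, communication link faults, directed graphs, distributed fault-tolerant control, prescribed performance, fundamental limitations
\end{IEEEkeywords}

\section{Introduction}
A formation of unmanned aerial and ground vehicles (UAVs and UGVs) is held together by relative information that travels over imperfect links. A faulty link may change its gain. It may also filter the signal or add an echo, and its two directions need not behave alike. A designer therefore needs to know how much corruption a given topology can bear, and whether a better controller would bear more.

Prescribed performance control confines a tracking error to an envelope fixed in advance \cite{BR08}. It has been developed for directed networks \cite{BR17} and recently for event-based broadcasting \cite{GPKB}. For link faults, Chen et al.\ designed adaptive observers for unknown time-varying weights \cite{Chen}. Zhang, Jiang and Ma proposed a prescribed performance scheme for UAV--UGV formations under such faults \cite{ZJM}, and their paper is the starting point here. In these two works a fault is a memoryless, sign-preserving change of gain.

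The fault model of \cite{ZJM} derives from Li and Chen \cite{LC}, who allowed a norm-bounded transfer function on each edge of an undirected graph. As Remark~3 of \cite{ZJM} points out, carrying that theory over to directed graphs is difficult. Margins for perturbed weights were obtained in \cite{ZB,MZ}. Matrix phases give sufficient stability conditions for networks with dynamic couplings \cite{WCQ,KNH}, and the distortion of agreement trajectories by network perturbations is studied in \cite{BM}. To the author's knowledge, no earlier work identifies, for a directed topology, the level of independent dynamic link faults that separates what a distributed protocol can tolerate from what no controller can.

This paper finds that level for double integrators with aggregated relative position measurements and unconstrained inputs, under the fault model of Section~II-C. The level is a worst case over the positive link weights. The contributions are as follows.
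\begin{enumerate}
\item Every rooted directed graph has an exact threshold $\delta^*$, defined by drawings of the graph in Euclidean space. Below it, a distributed time-invariant protocol achieves any prescribed accuracy if the noise is small enough (Theorem~\ref{th:pos}). Above it, every causal controller fails for some weights and faults (Theorem~\ref{th:neg}).
\item The threshold is tied to the repair of spanning trees. If the loss of one link can force $b$ followers to change parent, then $\delta^*\le\sin(\pi/2b)$. A covering inequality on the sphere gives $\delta^*\ge\sin(\pi/2N)$ for all graphs with $N$ followers, and this value is attained.
\item The threshold is $1$ exactly when the links that belong to spanning trees form no directed cycle, and is otherwise at most $1/\sqrt2$ (Theorem~\ref{th:graph}). Bidirectional networks have a size-independent margin exactly when their cycles have bounded length (Corollary~\ref{co:bi}).
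\end{enumerate}

Several ideas are borrowed. Building a time-varying perturbation from signals that satisfy norm inequalities is classical in robust control \cite{Sh,PT}, and rate of variation is measured as in \cite{PT}. Widely separated gains go back to Fisher and Fuller \cite{FF}, geometrically spaced poles to fractional-order design \cite{Ou}, and convex hulls of eigenvectors to Dmitriev and Dynkin \cite{DD}. That long edges of a Newton polytope force zeros in narrow sectors appears in \cite{AASV}.

The rest of the paper has four parts. Section~II formulates the problem, Section~III proves the results, Section~IV computes examples, and Section~V concludes.

\section{Preliminaries and Problem Formulation}
Notation: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is a Hilbert space or operator norm, and $\ii$ is the imaginary unit. The shift is $S_\tau y=y(\cdot-\tau)$. Signals on $[0,\infty)$ are extended by zero to negative times.

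\subsection{Graph theory}
The directed graph $\G$ has a leader $0$ and followers $1,\dots,N$. A link $(j,i)$ means that follower $i$ hears node $j\ne i$. Sums $\sum_j$ run over these neighbors of $i$. A \emph{spanning tree} selects one incoming link, and so one parent, for each follower, in such a way that following parents always leads to $0$. A graph with a spanning tree is \emph{rooted}. The directed distance from $0$ to $i$ is $\ell_i$.

For link weights $a_{ij}$, the $N\times N$ Laplacian is given by $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$, with $y_0=0$. By the matrix-tree theorem, $\det\mathcal L$ is the sum over spanning trees of the products of their weights. For positive weights on a rooted graph, $\mathcal L$ is a nonsingular M-matrix, so all its principal submatrices are nonsingular.

The \emph{underlying graph} is the simple undirected graph obtained by forgetting directions. It includes the leader. Its \emph{blocks} are its bridges and its maximal 2-connected subgraphs. Let $c(\G)$ be the length of its longest cycle, with $c(\G)=2$ if there is none. The graph $\G$ is \emph{bidirectional} if the reverse of every link between followers is also a link.

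Two published results are needed.

\begin{lemma}[{\cite[Theorem 2]{BS}; see also \cite[Lemma 6.7]{AK}}]\label{le:BS}
Let $K\ne\R^m$, $m\ge3$, be a closed convex cone with nonempty interior. If the largest spherical cap in $K$ has angular radius $r$, then $K$ contains at most the fraction $r/\pi$ of the area of the unit sphere.
\end{lemma}

\begin{lemma}[\cite{TD}]\label{le:TD}
The nodes of a 2-connected graph whose longest cycle has length $c$ can be arranged in a rooted forest with at most $c$ levels, so that every edge of the graph joins a node to one of its ancestors.
\end{lemma}

\subsection{UAV and UGV model}
As in \cite{ZJM}, inner loops are assumed to reduce each position coordinate of a vehicle to a double integrator. Fix one coordinate, and let $\G$ be the graph of the vehicles that have it. With leader position $x_0$ and formation offset $h_i$, the error $e_i=x_i-h_i-x_0$ satisfies
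\begin{equation}\label{eq:plant}
\ddot e_i=u_i+d_i,\qquad i=1,\dots,N,\qquad e_0=0.
\end{equation}
The unknown signal $d_i$ collects the disturbance and $-\ddot h_i-\ddot x_0$. The inputs $u_i$ are not saturated.

\subsection{Communication fault model}
The only measurement of follower $i$ is
\begin{equation}\label{eq:meas}
\xi_i(t)=\sum_ja_{ij}(t)\big[(I+\Delta_{ij})(e_i-e_j)\big](t)+n_i(t),
\end{equation}
where $n$ is measurement noise. The signals $d$ and $n$ are measurable, with $|d(t)|\le\bar d$ and $|n(t)|\le\bar n$.

\begin{assumption}\label{as:1}
The graph $\G$ is rooted.
\end{assumption}

\begin{assumption}\label{as:2}
For given $\delta\ge0$, $\beta>0$ and $\mu\ge0$, each fault has the form $\Delta_{ij}=\ee^{-\beta t}\widetilde\Delta_{ij}\ee^{\beta t}$. Here $\widetilde\Delta_{ij}$ is a real causal linear operator on $L_2(\R)$ with
\[
\|\widetilde\Delta_{ij}\|\le\delta,\qquad
\|\widetilde\Delta_{ij}S_\tau-S_\tau\widetilde\Delta_{ij}\|\le\mu|\tau|\quad(\tau\in\R).
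\]
\end{assumption}

\begin{assumption}\label{as:3}
Each $a_{ij}(t)$ lies in a given interval $[\underline a,\bar a]\subset(0,\infty)$ and is Lipschitz with constant $\nu\beta$.
\end{assumption}

Thus $\delta$ is the size of a fault, $\beta$ the rate at which its memory fades, and $\mu$ its rate of variation. By causality, the faults also act on locally square-integrable signals. No relation between different links is assumed.

\begin{remark}
Every stable rational transfer function with $H_\infty$ norm below $\delta$ satisfies Assumption~\ref{as:2} with $\mu=0$ and small $\beta$. An echo $gS_\tau$, $\tau\ge0$, satisfies it if $|g|\ee^{\beta\tau}\le\delta$. The gain faults of \cite{ZJM}, with weights bounded away from zero, are the case $\Delta_{ij}=0$. In that case $\beta$ is arbitrary, so any finite bound on $\dot a_{ij}$ is allowed.
\end{remark}

\subsection{Control objectives}
A \emph{controller} is any deterministic causal map from $\xi$ to $u$ for which the closed loop has a unique solution on every interval $[0,T]$. It is \emph{distributed} if $u_i$ depends only on $\xi_i$.

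\begin{definition}\label{de:tol}
The graph $\G$ \emph{tolerates} the level $\delta$ if for every $[\underline a,\bar a]$ there is $\nu>0$ with the following property. For all $\beta,\mu,\bar d,\rho_\infty>0$ there are a controller, a noise level $\bar n>0$ and a constant $C$ such that
\begin{equation}\label{eq:obj}
|e(t)|\le C\big(|e(0)|+|\dot e(0)|\big)\ee^{-\beta t/2}+\rho_\infty,\qquad t\ge0,
\end{equation}
for all initial states and all admissible faults, weights, disturbances and noises.
\end{definition}

The accuracy $\rho_\infty$ is prescribed freely. The decay rate is tied to the memory of the links, and is also free for memoryless links. The overshoot factor $C$ is not prescribed.

\section{Main Results}
This section defines the threshold, designs a protocol that works below it, proves that nothing works above it, and evaluates it. Assumption~\ref{as:1} holds throughout.

\subsection{The fault threshold of a directed graph}
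For points $p_0=0,p_1,\dots,p_N$ in a real Hilbert space and positive weights, put
\[
v_i(p)=\sum_ja_{ij}(p_i-p_j),\qquad m_i(p)=\sum_ja_{ij}\|p_i-p_j\|,\qquad \|p\|^2=\sum_i\|p_i\|^2 .
\]

\begin{definition}
A nonzero $p$ is a \emph{$\delta$-balanced drawing} of $\G$ if, for some positive weights,
\begin{equation}\label{eq:bal}
\|v_i(p)\|\le\delta\,m_i(p),\qquad i=1,\dots,N.
\end{equation}
The \emph{fault threshold} $\delta^*(\G)$ is the infimum of the $\delta\ge0$ for which such a drawing exists. Its angle is $\theta^*(\G)=\arcsin\delta^*(\G)$.
\end{definition}

Clearly $\delta^*\le1$. The points span at most $N$ dimensions, so one may always work in $\R^N$. Given \eqref{eq:bal}, set $r_{ij}=-\|p_i-p_j\|v_i/m_i$, with $r_{ij}=0$ if $m_i=0$. Then
\begin{equation}\label{eq:split}
\|r_{ij}\|\le\delta\|p_i-p_j\|,\qquad\sum_ja_{ij}(p_i-p_j+r_{ij})=0.
\end{equation}
A balanced drawing is therefore an error pattern that link errors of relative size $\delta$ can hide from every follower.

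\begin{lemma}\label{le:mono}
Let $\G'$ be a rooted spanning subgraph of $\G$.
\begin{enumerate}
\item[(a)] If $\G'$ has a $\delta$-balanced drawing, then $\delta^*(\G)\le\delta$.
\item[(b)] If the Laplacian of $\G'$ is singular for nonzero complex weights $w_{ij}$ with $|\arg w_{ij}|\le\theta<\pi/2$, then $\theta^*(\G)\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z$ be the set of followers with $m_i(p)=0$ in $\G'$. Give the links outside $\G'$ the weight $\varepsilon$. Keep the points outside $Z$, and redefine those in $Z$ by solving $v_i=0$, $i\in Z$. This linear system is nonsingular for $\varepsilon\ge0$, and at $\varepsilon=0$ its solution is the original drawing. For $\delta'>\delta$, the followers outside $Z$ satisfy $\|v_i\|<\delta'm_i$ at $\varepsilon=0$. Hence the new drawing is nonzero and $\delta'$-balanced for small $\varepsilon>0$.

(b) Put $a_{ij}=|w_{ij}|/\cos(\arg w_{ij})$, so that $|w_{ij}-a_{ij}|\le a_{ij}\sin\theta$. A null vector is then a $\sin\theta$-balanced drawing of $\G'$ in $\mathbb C=\R^2$. Apply (a).
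\end{proof}

The next lemma is what allows the threshold to be reached without central coordination.

\begin{lemma}\label{le:coer}
Let $\delta<\delta^*(\G)$ and fix $[\underline a,\bar a]$. There are $R\ge1$ and $\sigma>0$ such that, for all weights in $[\underline a,\bar a]$, all $\gamma\ge0$ and all $p$,
\begin{equation}\label{eq:coer}
\max_i\Big\{\big\|\gamma p_i+R^{\ell_i}v_i(p)\big\|-\delta R^{\ell_i}m_i(p)\Big\}\ge\sigma\|p\|.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $R$ for which the left side is always positive when $\|p\|=1$. Indeed, that side then tends to infinity uniformly as $\gamma\to\infty$, and compactness gives $\sigma$.

Suppose there is no such $R$. Take violations with $R\to\infty$ and points in $\R^N$. Along a subsequence, the weights and points converge, and $\gamma R^{-\ell_i}\to\tau_i\in[0,\infty]$ for each follower $i$. In the limit $\|p\|=1$, and
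\[
p_i=0\ \text{ if }\tau_i=\infty,\qquad
\|\tau_ip_i+v_i(p)\|\le\delta m_i(p)\ \text{ if }\tau_i<\infty.
\]
Give each follower $i$ a parent $i'$ with $\ell_{i'}=\ell_i-1$. If $\tau_i>0$, then either $i'=0$ or $\tau_{i'}=\infty$. In both cases $p_{i'}=0$.

If $\tau_i=\infty$, delete all links into $i$ except $(i',i)$. If $0<\tau_i<\infty$, add $\tau_i$ to the weight of $(i',i)$. The resulting subgraph is rooted, and $p$ is a $\delta$-balanced drawing of it. This contradicts Lemma~\ref{le:mono}(a).
\end{proof}

\subsection{Distributed controller design}
Fix $\delta<\delta^*(\G)$ and take $R,\sigma$ from Lemma~\ref{le:coer}. For constant weights, define a matrix $H$ and an operator $D$ on $L_2(\R;\mathbb C^N)$ by
\[
H=\operatorname{diag}(R^{\ell_i})\mathcal L,\qquad
(Dy)_i=R^{\ell_i}\sum_ja_{ij}\widetilde\Delta_{ij}(y_i-y_j),\qquad y_0=0.
\]
Let $\Lambda$ bound $\|H\|+\|D\|$ over all admissible weights and faults. Apply \eqref{eq:coer} to the points $y_i\in L_2$. It gives $\|(\gamma+H+D)y\|\ge\sigma\|y\|$ for $\gamma\ge0$. Consequently, for some $c_0>0$,
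\begin{equation}\label{eq:res}
\|(\gamma+H+D)y\|\ge c_0(1+|\gamma|)\|y\|\qquad(\gamma\in\Omega),
\end{equation}
where
\[
\Omega=\{\gamma\in\mathbb C:\ \operatorname{dist}(\gamma,[0,\infty))\le\sigma/2\ \text{ or }\ |\gamma|\ge2\Lambda\}.
\]

The local loop is now shaped so that its inverse takes values in $\Omega$. Put $\varepsilon=\sigma/20$, choose an integer $J$ with $\varepsilon(J-4)\ge2\Lambda$, and define
\begin{equation}\label{eq:filter}
g_1(s)=\frac{\varepsilon s}{s+1}\sum_{m=0}^{J}\frac{s}{s+2^m},\qquad
g(s)=(1+\varsigma s)^3g_1(s),\qquad F(s)=\frac{s^2}{g(s)}.
\end{equation}

\begin{lemma}\label{le:filter}
For small $\varsigma>0$, $g(s)\in\Omega$ whenever $\re s\ge0$. The filter $F$ is strictly proper, and its poles and zeros are real and negative.
\end{lemma}

\begin{proof}
Let $\re s\ge0$, and let $q$ be the number of indices $m\le J$ with $2^m\le|s|$. Note that $q\le|s|$ and $|s+2^m|\ge\max\{|s|,2^m\}$. The first $q$ summands in \eqref{eq:filter} differ from $1$ by at most $2^m/|s|$. The others have modulus at most $|s|/2^m$. So the sum is within $4$ of $q$, and
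\[
|g_1(s)-\varepsilon q|\le4\varepsilon+\varepsilon q/|s+1|\le5\varepsilon=\sigma/4 .
\]
If $|s|\ge2^J$, then $q=J+1$ and $|g|\ge|g_1|\ge\varepsilon(J-4)\ge2\Lambda$. On $|s|\le2^J$, we have $|g-g_1|\le\sigma/4$ for small $\varsigma$. This proves the first claim. The second follows from \eqref{eq:filter}, because the zeros of $\sum_m(s+2^m)^{-1}$ interlace its poles.
\end{proof}

Fix such a $\varsigma$. With a bandwidth $k>0$ and filters started at rest, the distributed control law is
\begin{equation}\label{eq:law}
u_i=-k^2F(s/k)\,R^{\ell_i}\xi_i .
\end{equation}

\begin{theorem}\label{th:pos}
Let $\delta<\delta^*(\G)$. There are $\nu,C>0$, depending only on $\G,\delta,\underline a,\bar a$, with the following property. If Assumptions~\ref{as:1}--\ref{as:3} hold and $k\ge C(\beta+\mu)$, then \eqref{eq:plant}, \eqref{eq:meas}, \eqref{eq:law} has a unique global solution, and
\begin{equation}\label{eq:bound}
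|e(t)|+\frac{|\dot e(t)|}{k}+\frac{|u(t)|}{k^2}
\le C\ee^{-\beta t/2}\Big(|e(0)|+\frac{|\dot e(0)|}{k}\Big)
+C\sqrt{\frac k\beta}\Big(\frac{\bar d}{k^2}+\bar n\Big).
\end{equation}
In particular, $\G$ tolerates $\delta$ with a distributed linear time-invariant controller.
\end{theorem}

\begin{proof}
The last statement follows from \eqref{eq:bound} by taking $k$ large and then $\bar n$ small. Rescaling time by $k$ replaces $(k,\beta,\mu,\bar d)$ by $(1,\beta/k,\mu/k,\bar d/k^2)$ and preserves $\delta$ and $\nu$. It therefore suffices to treat $k=1$ with $\beta+\mu$ small. All constants below depend only on $\G,\delta,\underline a,\bar a$.

\emph{Step 1: The nominal loop.} Let $z$ collect $e$, $\dot e$ and the states of minimal realizations of $F$, driven by $R^{\ell_i}\xi_i$. Both $e$ and $u$ are linear functions of $z$. The closed loop has the form $\dot z=\Phi z+f$, with $\Phi$ linear, causal and bounded on each $L_2[0,T]$. Picard iteration gives a unique global solution.

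Suppose until Step 4 that the weights are constant. A tilde on a signal denotes multiplication by $\ee^{\beta t}$. Then
\begin{equation}\label{eq:state}
\dot{\tilde z}=(A+\beta I)\tilde z+BD\tilde e+\tilde f,\qquad\tilde e=E\tilde z,
\end{equation}
where $f$ is linear in $(d,n)$, $A$ is the closed-loop matrix for $\Delta_{ij}=0$, and
\[
E(sI-A)^{-1}B=-M(s),\qquad M(s)=(g(s)I+H)^{-1}.
\]
Write $F=n_F/d_F$ in lowest terms, with $d_F$ monic. The characteristic polynomial of $A$ is
\[
\det(s^2d_FI+n_FH)=n_F^N\det(gI+H).
\]
By Lemma~\ref{le:filter} and \eqref{eq:res} with $D=0$, it has no zero in $\re s\ge0$. The weights range over a compact set, so $\|\ee^{At}\|\le C\ee^{-t/C}$ uniformly.

It follows that $\omega\mapsto M(\ii\omega)$ is uniformly bounded and Lipschitz. If $M_\beta$ is the causal convolution with transfer function $M(s-\beta)$, then also $\|M_\beta-M_0\|\le C\beta$ for small $\beta$.

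\emph{Step 2: Localization in frequency.} Fix $\omega$ and put $\gamma=g(\ii\omega)$. Since $\gamma+H+D=(\gamma+H)(I+M(\ii\omega)D)$, inequality \eqref{eq:res} gives a constant $c_1>0$, independent of $\omega$, with
\begin{equation}\label{eq:frozen}
\|(I+M(\ii\omega)D)y\|\ge c_1\|y\|\qquad(y\in L_2(\R;\mathbb C^N)).
\end{equation}
Here $M(\ii\omega)$ acts as a constant matrix.

Let $\phi_1$ be a Gaussian with $2\pi\int\phi_1^2=1$, and let $\phi(\tau)=\eta^{1/2}\phi_1(\eta\tau)$ for $\eta>0$. For $y\in L_2$ define
\[
y_\omega=\int\phi(\tau)\ee^{\ii\omega\tau}S_\tau y\,d\tau .
\]
Its Fourier transform is $\hat\phi(\cdot-\omega)\hat y$. Plancherel's theorem and the Lipschitz bound on $M$ yield
\[
\int\|y_\omega\|^2d\omega=\|y\|^2,\qquad
\int\|M(\ii\omega)y_\omega-(M_0y)_\omega\|^2d\omega\le C\eta^2\|y\|^2 .
\]
Plancherel's theorem in the variable $\tau$ and Assumption~\ref{as:2} yield
\[
\int\|Dy_\omega-(Dy)_\omega\|^2d\omega
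=2\pi\int\phi(\tau)^2\|(DS_\tau-S_\tau D)y\|^2d\tau\le C\frac{\mu^2}{\eta^2}\|y\|^2 .
\]
With $w=y+M_0Dy$, we have the identity
\[
(I+M(\ii\omega)D)y_\omega=w_\omega+\big[M(\ii\omega)(Dy)_\omega-(M_0Dy)_\omega\big]+M(\ii\omega)\big[Dy_\omega-(Dy)_\omega\big].
\]
Take $L_2$ norms in $\omega$ and use \eqref{eq:frozen}. The result is
\[
c_1\|y\|\le\|w\|+C(\eta+\mu/\eta)\|y\|.
\]
Choose $\eta$ small, and then require $\mu$ and $\beta$ to be small. This gives
\begin{equation}\label{eq:lower}
\|(I+M_\beta D)y\|\ge\tfrac12c_1\|y\|.
\end{equation}

\emph{Step 3: Constant weights.} For $0\le\lambda\le1$ the faults $\lambda\Delta_{ij}$ are admissible. Hence all the operators $I+\lambda M_\beta D$ satisfy \eqref{eq:lower}. By causality they map $L_2[0,\infty)$ into itself. The method of continuity shows that $I+M_\beta D$ is invertible on that space, with inverse of norm at most $2/c_1$.

For $\tilde f\in L_2[0,\infty)$, equation \eqref{eq:state} reads $(I+M_\beta D)\tilde e=w$ with $\|w\|\le C(|z(0)|+\|\tilde f\|)$. So its unique solution has $\|\tilde e\|\le C(|z(0)|+\|\tilde f\|)$. Since $A+\beta I$ is uniformly stable, the same bound holds for the $L_2$ and supremum norms of $\tilde z$. Truncating $f$ at time $T$ and using causality, we obtain for every locally square-integrable $f$
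\begin{equation}\label{eq:const}
Y(T):=|\tilde z(T)|^2+\int_0^T|\tilde z|^2dt\le C\Big(|z(0)|^2+\int_0^T|\tilde f|^2dt\Big).
\end{equation}

\emph{Step 4: Varying weights.} Fix $T$ and freeze the weights at $a_{ij}(T)$. Move the terms $(a_{ij}(t)-a_{ij}(T))\zeta_{ij}$, where $\zeta_{ij}=(I+\Delta_{ij})(e_i-e_j)$, into $f$. Causality gives $\int_0^\tau|\tilde\zeta_{ij}|^2dt\le CY(\tau)$. By Fubini's theorem,
\[
\int_0^T(T-t)^2|\tilde\zeta_{ij}|^2dt=2\int_0^T(T-\tau)\int_0^\tau|\tilde\zeta_{ij}|^2dt\,d\tau .
\]
Put $Q(T)=\ee^{\beta T}|z(0)|^2+\beta^{-1}\ee^{2\beta T}(\bar d+\bar n)^2$. We may assume $Q>0$, since otherwise $z=0$. Assumption~\ref{as:3} and \eqref{eq:const} give
\[
Y(T)\le C_1Q(T)+C_1\nu^2\beta^2\int_0^T(T-\tau)Y(\tau)\,d\tau .
\]
Since $Q(\tau)\le\ee^{-\beta(T-\tau)}Q(T)$, we have $\beta^2\int_0^T(T-\tau)Q(\tau)d\tau\le Q(T)$. Choose $\nu$ with $C_1\nu^2\le1/2$. The supremum $X$ of $Y/Q$ over any interval $[0,T_1]$ is finite and satisfies $X\le C_1+X/2$. Therefore
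\[
|z(T)|^2\le2C_1\big(\ee^{-\beta T}|z(0)|^2+\beta^{-1}(\bar d+\bar n)^2\big),
\]
which implies \eqref{eq:bound} for $k=1$.
\end{proof}

\subsection{Impossibility above the threshold}
Above the threshold, a balanced drawing can be turned into a growing motion that the measurements do not show.

\begin{theorem}\label{th:neg}
Let $\delta>\delta^*(\G)$ and $\beta>0$. There are constant positive weights, a number $\mu$, faults satisfying Assumption~\ref{as:2}, and $c_2>0$ with the following property. For every controller and all $\bar d,\bar n,T>0$, some admissible disturbance and noise give
\[
\sup_{t\ge T}|e(t)|\ge c_2\bar d
\]
from $e(0)=\dot e(0)=0$. The controller may be centralized and nonlinear, and may know the weights and faults. In particular, $\G$ does not tolerate $\delta$.
\end{theorem}

\begin{proof}
Take a $\delta_1$-balanced drawing $p$ with $0<\delta_1<\delta$, its weights, and the vectors $r_{ij}$ of \eqref{eq:split}. Put $q=\delta/\delta_1$, and choose $\tau>0$ with $\lambda:=q\ee^{-\beta\tau}>1$. Identify the span of the points isometrically with a space of smooth functions compactly supported in $(0,\tau)$, under the $L_2$ norm. Define
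\[
\widetilde\Delta_{ij}y=q\sum_{m\in\mathbb Z}\frac{\langle y,S_{m\tau}(p_i-p_j)\rangle}{\|p_i-p_j\|^2}\,S_{(m+1)\tau}r_{ij},
\]
with $\widetilde\Delta_{ij}=0$ if $p_i=p_j$.

The output on each period depends only on the input on the preceding one, so this operator is causal. Different shifts have disjoint supports, so its norm is at most $q\delta_1=\delta$. The functions involved are smooth, so $\frac{d}{dt}\widetilde\Delta_{ij}$ and $\frac d{dt}\widetilde\Delta_{ij}^*$ are bounded operators. Hence $(S_{\tau'}-I)\widetilde\Delta_{ij}$ and $\widetilde\Delta_{ij}(S_{\tau'}-I)$ have norms at most a constant times $|\tau'|$. Assumption~\ref{as:2} thus holds for some $\mu$.

Consider the smooth signals
\[
y_i=\ee^{-\beta t}\sum_{m\ge0}q^mS_{m\tau}p_i .
\]
They satisfy $y(0)=\dot y(0)=0$ and $y(t+\tau)=\lambda y(t)$ for $t\ge0$. Moreover,
\[
\Delta_{ij}(y_i-y_j)=\ee^{-\beta t}\sum_{m\ge1}q^mS_{m\tau}r_{ij}.
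\]
By \eqref{eq:split}, the signal $\psi_i=\sum_ja_{ij}(I+\Delta_{ij})(y_i-y_j)$ equals $\ee^{-\beta t}v_i(p)$. It is bounded and vanishes after time $\tau$.

Let $Y_0,Y_2>0$ be the maxima of $|y|$ and $|\ddot y|$ on $[0,\tau]$. For an integer $m\ge T/\tau$ put $\epsilon=\bar d/(Y_2\lambda^m)$. Consider the two scenarios
\[
d^\pm=\pm\epsilon\ddot y\,\mathbf 1_{[0,(m+1)\tau]},\qquad n^\pm=\mp\epsilon\psi .
\]
Both are admissible when $m$ is large. Let $(e^0,u^0,\xi^0)$ be the closed-loop solution for $d=n=0$. On $[0,(m+1)\tau]$, the triples $(e^0\pm\epsilon y,u^0,\xi^0)$ satisfy \eqref{eq:plant}, \eqref{eq:meas} and the controller equation in the two scenarios. By uniqueness they are the solutions.

At some time in $[m\tau,(m+1)\tau]$ we have $|\epsilon y|=\bar dY_0/Y_2$. At that time one of the errors $e^0\pm\epsilon y$ is at least this large. Take $c_2=Y_0/Y_2$. Then \eqref{eq:obj} fails for every $\rho_\infty<c_2\bar d$.
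\end{proof}

\subsection{Dependence of the threshold on the topology}
A \emph{forced repair} consists of spanning trees $\T,\T'$ and a link $f\in\T$, such that $\T'$ is the only spanning tree in $\T\cup\T'$ that avoids $f$. Its size is the number of followers whose parents in $\T$ and $\T'$ differ. Let $b(\G)$ be the largest size, with $b(\G)=1$ if there is no forced repair.

Call a link \emph{useful} if it belongs to some spanning tree. Let $N_s$ be the size of the largest strongly connected set of followers. Let $N_b+1$ be the number of nodes in a largest block.

\begin{theorem}\label{th:graph}
Every rooted graph satisfies the following.
\begin{enumerate}
\item[(a)] $\theta^*(\G)\le\pi/(2b(\G))$.
\item[(b)] $\theta^*(\G)\ge\pi/(2\min\{N_s,N_b\})\ge\pi/(2N)$.
\item[(c)] $\theta^*(\G)\ge\frac\pi2\,3^{1-c(\G)}$.
\item[(d)] If the useful links contain no directed cycle, then $\delta^*(\G)=1$. Otherwise $\delta^*(\G)\le1/\sqrt2$.
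\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $b=b(\G)\ge2$. Take a forced repair of size $b$ and work on $\T\cup\T'$. Give $f$ the weight $w$ and the other links of $\T$ the weight $1$. Give the $b$ links of $\T'\setminus\T$ the weight $\epsilon\ee^{\ii\pi/b}$. The matrix-tree theorem yields
\[
\det\mathcal L=w\,(1+O(\epsilon))-\epsilon^b,
\]
where the $O(\epsilon)$ term does not depend on $w$. The determinant vanishes for a nonzero $w$ with $\arg w=O(\epsilon)$. After multiplication by $\ee^{-\ii\pi/(2b)}$, all weights have arguments of modulus at most $\pi/(2b)+O(\epsilon)$. Apply Lemma~\ref{le:mono}(b) and let $\epsilon\to0$.

\emph{Two reductions.} Let $p$ be a $\delta$-balanced drawing. Choose a strongly connected component of followers that contains a nonzero point and has only zero points upstream. Merging its outside neighbors into one leader gives a $\delta$-balanced drawing of a rooted graph with at most $N_s$ followers.

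Alternatively, root the tree of blocks at the leader. Choose a block on which $p$ is not constant, while $p$ is constant on each descendant block. Let $o$ be its node nearest to the leader. The block is rooted at $o$. For each of its other nodes $i$, all neighbors outside the block lie at $p_i$. So $p-p_o$ is a $\delta$-balanced drawing of the block, with leader $o$.

(b) By the reductions, it suffices to prove that a $\sin\theta$-balanced drawing with $N$ followers and $0\le\theta<\pi/2$ has $N\theta\ge\pi/2$. Place the drawing in $\R^m$ with $m\ge3$, and let $P$ be the convex hull of $p_0,\dots,p_N$. For a vertex $q\ne0$ of $P$, consider its normal cone
\[
K_q=\{x:\langle x,q-p_j\rangle\ge0\text{ for }j=0,\dots,N\}.
\]
It has nonempty interior and is not the whole space. Suppose it contains a cap of radius $r$ centered at a unit vector $x$. Then $\langle x,q-p_j\rangle\ge\|q-p_j\|\sin r$ for every $j$.

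The graph is rooted, so some follower $i$ at $q$ has a neighbor elsewhere. For this follower $m_i>0$, and
\[
m_i\sin r\le\langle x,v_i\rangle\le m_i\sin\theta .
\]
Thus $r\le\theta$. By Lemma~\ref{le:BS}, each $K_q$ contains at most the fraction $\theta/\pi$ of the sphere.

Now fix $p_l\ne0$. If $\langle x,p_l\rangle>0$, then $\langle x,\cdot\rangle$ is maximized over $P$ at a nonzero vertex. So the cones $K_q$, of which there are at most $N$, cover an open hemisphere. Hence $N\theta/\pi\ge1/2$.

(c) Write $c=c(\G)$. Suppose there is a $\sin\theta$-balanced drawing with $3^{c-1}\theta<\pi/2$. Pass to a block as above. By Lemma~\ref{le:TD}, its followers can be arranged in a forest with at most $c$ levels, with links between followers joining only ancestors and descendants. For a bridge this is trivial.

Say that a matrix has \emph{angle at most $\alpha$} if it is invertible and turns every nonzero vector by at most $\alpha$. This is the operator angle of \cite{Gu}. Inversion preserves the bound, and bounds add under products. For $\alpha<\pi/2$ the bound is also preserved by sums, since circular cones of half-angle $\alpha$ are convex and pointed.

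By \eqref{eq:split}, there are matrices $E_{ij}$ with $\|E_{ij}\|\le\sin\theta$ and $E_{ij}(p_i-p_j)=r_{ij}$. Then $W_{ij}=a_{ij}(I+E_{ij})$ has angle at most $\theta$, and
\[
\sum_jW_{ij}(p_i-p_j)=0\quad\text{for every follower }i.
\]
With $W_l=\sum_jW_{lj}$, the equation of follower $l$ gives
\[
p_i-p_l=W_l^{-1}\sum_jW_{lj}(p_i-p_j).
\]
Eliminating $l$ therefore adds $W_{il}W_l^{-1}W_{lj}$ to the coefficient of the link $(j,i)$, $j\ne i$, creating that link if necessary. The graph remains rooted.

The followers on the deepest level are pairwise nonadjacent, so they can be eliminated together. This at most triples the bound on the angles. Their neighbors are their ancestors or the leader, so the forest property is kept. After at most $c-1$ rounds, all angles are still below $\pi/2$, and the remaining followers hear only the leader. Their points are therefore zero. Back-substitution gives $p=0$, a contradiction.

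(d) Suppose first that $b(\G)=1$. Let $\T$ be a spanning tree and let $f'\notin\T$ be a useful link into follower $i$. Among the spanning trees containing $f'$, choose $\T'$ with the fewest changes from $\T$. By minimality, $\T$, $\T'$ and the link of $\T$ into $i$ form a forced repair. Its size is $1$, so $f'$ can be installed in $\T$ without any other change. Installing the links of a directed cycle one at a time would give a tree containing a cycle. Hence a cycle of useful links implies $b(\G)\ge2$, and (a) gives $\delta^*\le1/\sqrt2$.

Now suppose that the useful links are acyclic, and let $p$ be $\delta$-balanced with $\delta<1$. Let $U(i)$ be the set of nodes $l$ such that every directed path from $0$ to $l$ contains $i$. The set $U(0)$ contains all nodes. If $l\in U(i)\setminus\{i\}$, then $U(l)\subsetneq U(i)$ and all neighbors of $l$ lie in $U(i)$. If a link $(j,l)$ is not useful, then $j\in U(l)$. Otherwise a path to $j$ avoiding $l$, followed by $(j,l)$, would extend to a spanning tree.

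Choose a minimal $U(i)$ on which $p$ is not constant. Let $l$ be the first node of $U(i)$, in a topological order of the useful links, with $p_l\ne p_i$. Its useful links, of which there is at least one, come from points equal to $p_i$. Its other links come from points equal to $p_l$. Hence $\|v_l\|=m_l>0$, contradicting \eqref{eq:bal}.
\end{proof}

The graphs with threshold $1$ are the reducible flow graphs of program analysis \cite{HU}.

\begin{corollary}\label{co:bi}
If $\G$ is bidirectional, then
\[
\frac\pi2\,3^{1-c(\G)}\le\theta^*(\G)\le\frac{\pi}{2(c(\G)-1)},
\]
with equality on the right if a largest block has a Hamiltonian cycle. Consequently, a family of bidirectional graphs tolerates a common positive fault level if and only if its cycles have bounded length. The least threshold among all rooted graphs with $N$ followers is $\sin(\pi/2N)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:graph}(c). The upper bound is trivial for $c=2$. Otherwise take a longest cycle $o,i_1,\dots,i_{c-1}$, with $o$ nearest to the leader. Join the leader to $o$ by a shortest path. Feed $i_1,\dots,i_{c-1}$ from $o$ in one direction around the cycle to start a tree $\T$, and in the other direction to start $\T'$. Complete both trees with the same links.

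If $(o,i_1)$ is removed from $\T\cup\T'$, then $i_1$ must take $i_2$ as its parent, $i_2$ must take the next node, and so on. This is a forced repair of size $c-1$, so Theorem~\ref{th:graph}(a) applies.

If a largest block is Hamiltonian, then $N_b=c-1$, and Theorem~\ref{th:graph}(b) gives equality. A cycle through all $N+1$ nodes thus attains $\sin(\pi/2N)$, and $N=1$ is trivial. The statement on families follows from Theorems~\ref{th:pos} and \ref{th:neg}.
\end{proof}

\begin{remark}
For $\delta<\sin(\pi/2N)$ the protocol needs no knowledge of the graph. If the left side of \eqref{eq:coer} were nonpositive for $R=1$ and some $p\ne0$, adding weight $\gamma$ from the leader to every follower would make $p$ a $\delta$-balanced drawing. This contradicts Theorem~\ref{th:graph}(b). There are finitely many graphs on $N$ followers, so one filter, depending only on $N,\delta,\underline a,\bar a$, serves them all.
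\end{remark}

\begin{remark}
For $b=b(\G)\ge2$ and $\delta>\sin(\pi/2b)$, time-invariant echoes suffice in Theorem~\ref{th:neg}. The proofs of Theorem~\ref{th:graph}(a) and Lemma~\ref{le:mono} give a drawing in $\mathbb C$. So $r_{ij}=z_{ij}(p_i-p_j)$ with $|z_{ij}|\le\delta_1<\delta$. Let $s_0=1+\ii\omega$, and choose $g_{ij}\ge0$ and $\tau_{ij}\in[0,2\pi/\omega]$ with $g_{ij}\ee^{-s_0\tau_{ij}}=z_{ij}$. For large $\omega$, the faults $g_{ij}S_{\tau_{ij}}$ satisfy Assumption~\ref{as:2} with $\mu=0$. Take $y=\re(p\,\ee^{s_0t})$, smoothly cut off near $t=0$. Then $\psi$ has compact support and $y$ eventually grows by a fixed factor in each period. The two-scenario argument applies as before.
\end{remark}

\begin{remark}
The loss in Corollary~\ref{co:bi} is caused by the lack of reciprocity. If $a_{ij}=a_{ji}$ and $\Delta_{ij}=\Delta_{ji}$ between followers, then for $R=1$ summation over edges gives
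\[
\re\langle y,(H+D)y\rangle\ge(1-\delta)\langle y,\mathcal Ly\rangle .
\]
So \eqref{eq:res}, and with it the proof of Theorem~\ref{th:pos}, holds for every $\delta<1$.
\end{remark}

\section{Illustrative Examples}
The following thresholds are computed exactly, without simulation.

\subsection{One-way and two-way rings}
Let $N\ge2$ followers form a directed ring, and let each also hear the leader. All links are useful, so $\delta^*\le1/\sqrt2$.

Conversely, in any drawing take a follower $i$ of largest norm, with ring neighbor $j$. Then $\langle p_i,p_i-p_j\rangle\ge0$, which gives $\|v_i\|\ge m_i/\sqrt2>0$. Hence $\delta^*=1/\sqrt2$ for every $N$.

If the ring is made two-way, Corollary~\ref{co:bi} gives $\delta^*=\sin(\pi/2N)$. The threshold falls from about $0.707$ to $0.174$ for nine followers, and to $0.0157$ for one hundred. Links added as protection against outages can thus sharply reduce the tolerance to dynamic faults when their weights are unknown.

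\subsection{A fragile network with short cycles}
A relay of order $0$ from $l$ to $i$ is the link $(l,i)$. A relay of order $h+1$ consists of a new follower $j$, the link $(l,j)$, and two relays of order $h$ with disjoint inner nodes, one from $j$ to $i$ and one from $i$ to $j$.

Use complex weights. Let $w$ be the weight of $(l,j)$, and let $w_1,w_2$ be the effective weights of the two relays after their inner nodes are eliminated. Eliminating $j$ gives the effective weight $w_1w/(w+w_2)$. Suppose all link arguments lie in $[-\theta,\theta]$. Taking $|w|\ll|w_2|$, induction shows that the effective argument at order $h$ can be brought arbitrarily close to $\pm(2^{h+1}-1)\theta$.

Now let follower $1$ hear the leader both directly and through a relay of order $h\ge2$. There are $N=2^h$ followers. For $\theta=\pi/(2N)$, the relay can have argument arbitrarily close to $\pi-\theta$. A direct link with argument close to $-\theta$ then cancels it, and the Laplacian is singular. Lemma~\ref{le:mono}(b) and Theorem~\ref{th:graph}(b) give $\delta^*=\sin(\pi/2N)$, also after all follower links are made two-way.

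In the underlying graph, a path between the ends of a relay of order $h$ has at most $h+1$ edges. It follows that $c(\G)\le2h=2\log_2N$. The exponential dependence on $c(\G)$ in Corollary~\ref{co:bi} is therefore unavoidable.

\section{Conclusion}
For double integrators with aggregated relative measurements, unknown positive weights and the linear link faults of Assumption~\ref{as:2}, one number of the graph decides whether arbitrary accuracy can be prescribed. Below it, a distributed linear protocol succeeds. Above it, neither centralization nor knowledge of the faults helps. Its worst value is $\sin(\pi/2N)$.

The boundary case $\delta=\delta^*$ and actuator saturation have not been treated, and the impossibility result does not cover agents with additional absolute sensors. It also remains open whether a bound on $b(\G)$ alone keeps the threshold away from zero for general directed graphs.

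\end{document}
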